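# A RANDOMIZED GRADIENT METHOD WITH RETARDS FOR ARBITRARY NONSINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{k+1}=x_k-(Ax_k-b)/\alpha_k$, in exact complex arithmetic, for an arbitrary nonsingular matrix $A$. The scalar $\alpha_k$ is a randomly perturbed Rayleigh quotient of one of the last $m$ residuals, chosen at random. The method stores three vectors and uses neither the adjoint nor a line search. If $m$ grows like $k^{1/4}$, it converges R-superlinearly with probability one, for every $A$ and every initial point. For a fixed, sufficiently large $m$, its convergence factor is almost surely at most $\varepsilon$ above the best factor per step that a residual polynomial of degree $s$ attains on the spectrum. For normal matrices this is the worst-case factor of $s$ steps of GMRES. The required $m$ is polynomial in $s$, $1/\varepsilon$, the logarithm of the condition number, and the smaller of the dimension and the logarithm of the eigenvector condition number. We also bound the expected number of iterations. The degrees of these polynomial bounds are large, and the results are theoretical.

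**Key words.** gradient method with retards, Rayleigh quotient, nonsymmetric linear systems, GMRES, Green function

**AMS subject classifications.** 65F10, 65F15, 31A15

## 1. Introduction.

Consider the system $Ax=b$, where $A\in\mathbb C^{n\times n}$ is nonsingular, and the iteration

$$x_{k+1}=x_k-\frac1{\alpha_k}\,g_k,\qquad g_k=Ax_k-b. \tag{1.1}$$

For symmetric positive definite (SPD) matrices, Friedlander, Martínez, Molina, and Raydan [7] proved that (1.1) converges whenever $\alpha_k$ is the Rayleigh quotient of a gradient of bounded age. Their class includes steepest descent and the Barzilai–Borwein method [1], and one of the rules they tested chooses the age at random. They explained the success of such rules heuristically, by comparison with an ideal iteration in which $\alpha_k$ runs through the eigenvalues of $A$.

By the Cayley–Hamilton theorem, the ideal iteration solves every nonsingular system. The convergence proof in [7], like that of Raydan [18], is instead an induction over positive eigenvalues. We ask whether retards can make (1.1) imitate the ideal iteration when $A$ has no structure at all.

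Later theory has mostly kept the SPD assumption. Convergence is R-linear [3], and the worst-case factor of the Barzilai–Borwein method equals that of steepest descent [22]. Gu [9] proved doubly exponential convergence of the cyclic rule from almost every initial point, when the cycle length exceeds half the number of distinct eigenvalues. For nonsymmetric matrices, Dai, Liao, and Li [4] analyzed dimension two. La Cruz and Raydan [11] obtained convergence, using a line search, when the symmetric part is definite.

In general the steplengths must be complex, since a real step never reduces the component belonging to a purely imaginary eigenvalue. The Rayleigh quotient must also be modified. If $A=\operatorname{diag}(1+2i,1-2i)$ and $g_0=(1,1)^T$, all the quotients equal $1$ and $\|g_k\|=2^k\|g_0\|$, whatever the retards.

For $v\ne0$ put

$$a(v)=\frac{v^*Av}{v^*v},\qquad r(v)=\frac{\|Av-a(v)v\|}{\|v\|},$$

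and write $a_k=a(g_k)$, $r_k=r(g_k)$. Our choice is

$$\alpha_k=a_{\nu(k)}+r_{\nu(k)}\,\xi_k,\qquad \nu(k)\ \text{uniform on}\ W_k=\{\max(0,k-m+1),\dots,k\}. \tag{1.2}$$

Thus $\nu(k)$ follows the random rule (3.2) of [7], with $m$ candidates. All the variables $\nu(k)$ and $\xi_k$ are independent. Each $\xi_k$ is distributed as $\xi=e^Y\zeta$, where $\zeta\in\mathbb C$ and $Y\in\{0,1,2,\dots\}$ are independent and

$$\zeta\ \text{has density}\ \frac1{\pi(1+|\zeta|^2)^2},\qquad \mathbb P(Y=l)=\frac1{2m^{1/4}l^4}\quad(l\ge1). \tag{1.3}$$

For large $m$ we usually have $Y=0$. In that case $\alpha_k$ has the law of the oblique quotient $h^*Ag_{\nu(k)}/h^*g_{\nu(k)}$, where $h$ is a standard complex Gaussian vector. An iteration costs one product with $A$ and three inner products. The storage is three vectors and $2m$ scalars.

Let $\kappa=\|A\|\|A^{-1}\|$. Let $\chi_A$ be the infimum of the condition numbers of the eigenvector matrices of $A$, with $\chi_A=\infty$ if $A$ is defective. Define

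$$d=\min\{n,\ 1+\log\chi_A\},\qquad \beta_s=\min_{\deg q\le s,\ q(0)=1}\ \max_{\sigma\in\operatorname{spec}A}|q(\sigma)|^{1/s}. \tag{1.4}$$

We prove the following for every nonsingular $A$ and every $x_0$, in exact arithmetic. Here $C$ is an absolute constant.

1. If $0<\varepsilon\le1/2$ and $m\ge(ds\log(4\kappa)/\varepsilon)^C$, then $\limsup\|g_k\|^{1/k}\le\beta_s+\varepsilon$ almost surely.
2. If $m\ge(n\log(4\kappa))^C$, the expected number of iterations needed to reach $\|g_k\|\le\theta\|g_0\|$, for $0<\theta<1$, is at most $4m^2+\log(1/\theta)$.
3. If $m$ is replaced at step $k$ by $\lceil(k+1)^{1/4}\rceil$, then $\|g_k\|^{1/k}\to0$ almost surely.

To our knowledge these are the first convergence results for a method with retards that cover all nonsingular matrices.

For normal $A$, the number $\beta_s^s$ is the worst-case residual reduction of $s$ steps of GMRES [8], [20]. The first statement therefore approaches, with three vectors, the guarantee for which GMRES stores about $s$ vectors, and the dimension does not enter. Exact optimality is in general incompatible with short recurrences [6]. Lanczos-type methods have short recurrences and terminate generically after $O(n)$ products [21], but we know no comparable a priori rate for them.

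Other work obtains good parameters for (1.1) from an explicit description of the spectrum. It uses Leja points of an enclosing set [19], a preliminary GMRES phase [14], or, for SPD matrices, the arcsine distribution on a spectral interval [10], [16]. Rule (1.2) constructs no such description.

Section 2 shows that random retards turn most residuals into approximate eigenvectors, and deduces the convergence rate by potential theory. Section 3 derives the three statements above. Section 4 treats preconditioning, and section 5 discusses limitations.

## 2. Convergence analysis.

The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. Multiplying $A$ and $b$ by the same positive number does not change the iterates, so we assume $\|A\|=1$. Then

$$\frac{\|(A-z)v\|^2}{\|v\|^2}=|a(v)-z|^2+r(v)^2,\qquad \kappa^{-2}\le|a(v)|^2+r(v)^2\le1, \tag{2.1}$$

and $g_{k+1}=-\alpha_k^{-1}(A-\alpha_k)g_k$.

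If $g_0=0$ there is nothing to prove, and if $r_0=0$ then $x_1$ solves the system. We assume $r_0>0$. By induction, almost surely no $\alpha_k$ is zero or an eigenvalue, no $g_k$ is zero or an eigenvector, and every $r_k$ is positive.

Let $\mathcal F_k$ be generated by $\nu(j),\xi_j$ for $j<k$. Let $\pi_j$ be the law of $a_j+r_j\xi$ for given $a_j,r_j$. Conditionally on $\mathcal F_k$, the law of $\alpha_k$ is the average of the $\pi_j$ over $j\in W_k$. We write $\rho_{z,R}$ for the law of $z+R\zeta$. Its density at $w$ is $R^2/(\pi(R^2+|w-z|^2)^2)$.

We identify $\mathbb C\cup\{\infty\}$ with the unit sphere and use the chordal distance:

$$\hat w=\frac{(2\operatorname{Re}w,\ 2\operatorname{Im}w,\ |w|^2-1)}{1+|w|^2},\qquad [w,z]=\frac{|w-z|}{\sqrt{(1+|w|^2)(1+|z|^2)}}.$$

Then $\hat w\cdot\hat z=1-2[w,z]^2$. The point $\hat\zeta$ is uniform on the sphere, so $[\zeta,z]^2$ is uniform on $[0,1]$ for every $z$. Since $|a+R\zeta|\ge(|a|^2+R^2)^{1/2}[\zeta,-a/R]$, it follows from (1.3) and (2.1) that

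$$\mathbb E(|\alpha_k|^{-1}\mid\mathcal F_k)\le2\kappa,\qquad |\alpha_k|\le1+|\xi_k|,\qquad \mathbb E\log^2(4+|\xi|)\le C. \tag{2.2}$$

The first lemma takes the place of symmetry. It says that a product of random linear factors makes $v$ and $Bv$ nearly dependent, for every matrix $B$. It is similar in spirit to the decorrelation produced by random observations [13].

**LEMMA 2.1.** *Let $B$ be a square matrix, let $|\cdot|$ be a norm induced by an inner product, and define*

$$\varphi(v)=\min_{|c_0|^2+|c_1|^2=1}\frac{|c_0v+c_1Bv|}{(|v|^2+|Bv|^2)^{1/2}}.$$

*Let $g\ne0$ and $v=\prod_{i=1}^\ell(B-\zeta_i)g$, where the $\zeta_i$ are independent copies of $\zeta$. Then $\mathbb E\varphi(v)\le C(1+\ell)^{-1/8}$.*

*Proof.* We may assume that $\ell\ge1$ and, after a change of basis, that the norm is Euclidean. Take one more independent copy $\zeta_0$. For a vector $h$ with $h^*g\ne0$, define

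$$H=\log\Big|h^*\prod_{i=0}^\ell\frac{B-\zeta_i}{\sqrt{1+|\zeta_i|^2}}\,g\Big|.$$

The numerator is a nonzero polynomial in the $\zeta_i$, so $H$ is square integrable. It is a symmetric function of these variables. As a function of a single $\zeta_i$, it is a constant plus $\log[\zeta_i,z]$ for some $z\in\mathbb C\cup\{\infty\}$, and hence has variance $1/4$. The Efron–Stein inequality [2, Theorem 3.1] bounds the variance by the sum of the expected one-variable variances. Thus $\operatorname{Var}H\le(\ell+1)/4$.

The $\ell(\ell+1)/2$ functions $\hat\zeta_i\cdot\hat\zeta_j$, $i<j$, are centered and orthogonal, with mean square $1/3$. By symmetry they all have the same inner product with $H$. Bessel's inequality gives

$$\mathbb E\big(H\,\hat\zeta_0\cdot\hat\zeta_1\big)\le(6\ell)^{-1/2}. \tag{2.3}$$

We next bound this expectation from below. Condition on $\zeta_2,\dots,\zeta_\ell$, and put

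$$v'=\prod_{i=2}^\ell(B-\zeta_i)g,\qquad M=\begin{pmatrix}h^*B^2v'&h^*Bv'\\h^*Bv'&h^*v'\end{pmatrix},\qquad \psi(w)=\frac{(1,-w)^T}{\sqrt{1+|w|^2}}.$$

Up to a constant, $H=\log|\psi(\zeta_0)^TM\psi(\zeta_1)|$. By Takagi's factorization of complex symmetric matrices, $M=\|M\|\,U^T\operatorname{diag}(\vartheta,1)U$. Here $U$ is unitary and $\vartheta\in[0,1]$ is the ratio of the singular values. Because $[w,z]=|\det(\psi(w),\psi(z))|$, the matrix $U$ acts on the sphere as an isometry. In computing the conditional expectation we may therefore take $M=\operatorname{diag}(\vartheta,1)$. Then $H$ is $\log[\zeta_0,-\vartheta/\zeta_1]$ plus a function of $\zeta_1$.

Rotational symmetry about $\hat z$ gives

$$\mathbb E\big(\hat\zeta\log[\zeta,z]\big)=\hat z\int_0^1\tfrac12(1-2x)\log x\,dx=-\tfrac14\hat z.$$

The conditional expectation is thus $-\frac14\mathbb E(\hat\zeta_1\cdot\hat z)$, with $z=-\vartheta/\zeta_1$. The first two coordinates contribute zero after averaging over $\arg\zeta_1$. For the third, put $x=|\zeta_1|^2$ and $u=(x-1)/(x+1)$. The variables $x$ and $1/x$ have the same law, and $u$ is uniform on $[-1,1]$. Hence

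$$-\mathbb E\Big(u\,\frac{\vartheta^2-x}{\vartheta^2+x}\Big)=\vartheta^2\,\mathbb E\frac{u(x-1/x)}{(\vartheta^2+x)(\vartheta^2+1/x)}\ge\vartheta^2\,\mathbb Eu^2=\frac{\vartheta^2}3.$$

The inequality follows by replacing $\vartheta$ by $1$ in the denominator. With (2.3), we obtain

$$\mathbb E\vartheta^2\le12(6\ell)^{-1/2}. \tag{2.4}$$

Now let $h$ be an independent standard complex Gaussian vector. For fixed $v'$, the matrix $M$ is Gaussian in the three-dimensional space of complex symmetric matrices with the Frobenius inner product. Rescale it so that $\mathbb E_h\|M\|_F^2=1$. In law,

$$M=\sum_{i=1}^3\sqrt{\lambda_i}\,\eta_iM_i,\qquad \lambda_1\ge\lambda_2\ge\lambda_3\ge0,\qquad \sum_i\lambda_i=1,$$

where the $M_i$ are orthonormal and $\eta$ is standard Gaussian in $\mathbb C^3$.

In the orthonormal coordinates $X=(M_{11},\sqrt2M_{12},M_{22})$, we have $2\det M=2X_1X_3-X_2^2$. This quadratic form has a symmetric unitary matrix, so its matrix $S$ in the basis $M_i$ is also symmetric and unitary. In particular $\sum_{i,j\le2}|S_{ij}|^2\ge1$, and

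$$\mathbb E_h|\det M|^2=\frac12\sum_{i,j}\lambda_i\lambda_j|S_{ij}|^2\ge\frac{\lambda_2^2}2.$$

Moreover $\vartheta\ge|\det M|/\|M\|_F^2\ge|\det M|/\|\eta\|^2$. The length and direction of $\eta$ are independent, and $\mathbb E\|\eta\|^4=12$. Therefore $\mathbb E_h\vartheta^2\ge\lambda_2^2/24$. Averaging (2.4) over $h$ yields

$$\mathbb E\lambda_2^2\le C\ell^{-1/2}. \tag{2.5}$$

Finally, $v=(B-\zeta_1)v'$. With $\psi=\psi(\zeta_1)$, the vector $M\psi$ equals $(h^*Bv,h^*v)^T$ times a factor independent of $h$. Hence $\varphi(v)^2$ is the ratio of the smallest eigenvalue to the trace of the covariance matrix

$$\sum_i\lambda_i(M_i\psi)(M_i\psi)^*.$$

The smallest eigenvalue is at most $2\lambda_2$. Since $\lambda_1\ge1/3$ and $\|M_1\|^2\ge1/2$, the trace is at least $[\zeta_1,z]^2/6$, for a point $z$ determined by a leading right singular vector of $M_1$. Thus $\varphi(v)\le\sqrt{12\lambda_2}/[\zeta_1,z]$. Both $\lambda_2$ and $z$ are independent of $\zeta_1$, so (2.5) gives $\mathbb E\varphi(v)\le C\,\mathbb E\lambda_2^{1/2}\le C\ell^{-1/8}$. ∎

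To handle nonnormality we use a second norm $\|\cdot\|_*$, also induced by an inner product, such that

$$\|v\|\le\|v\|_*\le\chi\|v\|\quad\text{for all }v. \tag{2.6}$$

The quantity

$$\Delta(v)=r(v)+\frac{\|(A-a(v))v\|_*}{\|v\|_*}\le2\chi\,r(v)$$

is small when $(a(v),v)$ is an approximate eigenpair in both norms. The next lemma controls it at a cost that is only logarithmic in $\chi$.

**LEMMA 2.2.** *Let $g\neq0$ and $v=\prod_{i=1}^\ell(A-w_i)g$, where the $w_i$ are independent with law $\rho_{z,R}$. Then*

$$\mathbb E\Big(\min\{1,\Delta(v)/R\}\ \mathbf 1\{\|(A-z)v\|\le R\|v\|\}\Big)\le C(1+\log\chi)(1+\ell)^{-1/8}.$$

*Proof.* Put $B=(A-z)/R$. For each integer $0\le i\le2\log_2\chi$, let $\varphi_i$ be the function of Lemma 2.1 for the norm $(\|\cdot\|^2+2^{-i}\|\cdot\|_*^2)^{1/2}$. It suffices to prove that $\|Bv\|\le\|v\|$ implies

$$\min\{1,\Delta(v)/R\}\le45\sum_i\varphi_i(v).$$

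Let $S=\|v\|^2+\|Bv\|^2$ and $S_*=\|v\|_*^2+\|Bv\|_*^2$. Choose $i$ with $S\le2^{-i}S_*\le2S$, and put $\varphi=\varphi_i(v)$. We may assume $\varphi\le1/20$. The minimizing pair $(c_0,c_1)$ satisfies

$$|c_0v+c_1Bv|\le2\varphi\,(|v|+|Bv|)$$

when $|\cdot|$ is either $\|\cdot\|$ or $\|\cdot\|_*$. The Euclidean case gives $|c_0|\le|c_1|+1/5$, so $|c_1|\ge1/2$. Put $w=-c_0/c_1$, so that $|w|\le2$. In both norms,

$$|(B-w)v|\le4\varphi\,(3|v|+|(B-w)v|),$$

and hence $|(B-w)v|\le15\varphi|v|$. By (2.1), both $r(v)$ and $|a(v)-z-Rw|$ are at most $15\varphi R$. Therefore $\Delta(v)\le45\varphi R$. ∎

We now apply this estimate to the iteration. For $0<t\le1$, define

$$D_k(z)=\max\Big\{t,\frac{\|(A-z)g_k\|}{\|g_k\|}\Big\},\qquad p_k(z)=\min\Big\{1,\frac{\Delta(g_k)}{D_k(z)}\Big\}.$$

**LEMMA 2.3.** *Suppose that $m\ge2$, $Q\ge2$, $\chi\le e^Q$, and $e^{-Q}\le t\le1$. Let $N\ge m^2$ and $m\le k_0\le k_1\le k_0+N$. For every $\mathcal F_{k_0}$-measurable point $z$,*

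$$\sum_{k_0\le k<k_1}\mathbb E(p_k(z)\mid\mathcal F_{k_0})\le CQ^3m^{-1/100}N.$$

*Proof.* Put $\eta=m^{-1/100}$ and $J=\lceil m^{2/5}\rceil$. The first $m$ terms contribute at most $m\le\eta N$. Split the remaining indices into at most $N/m$ groups, each consisting of at most $m$ consecutive integers. We show that each group contributes at most $CQ^3\eta m$.

Call $k$ *active* if $r_k>\eta D_k(z)/\chi$. Inactive indices have $p_k(z)\le2\eta$. The *level* of $k$ is the integer power $R$ of $e$ for which $R/e<D_k(z)\le R$. Since

$$\max\{t,|z|-1\}\le D_k(z)\le|z|+1,$$

the levels belong to a set of at most $CQ$ numbers determined by $z$ and $t$. Call $R$ *frequent for $k$* if $W_{k-J}$ contains at least $\eta m$ active indices of level $R$. This event belongs to $\mathcal F_{k-J}$.

Fix a group and a level $R$. Consider the active indices $k$ of that level for which $R$ is not frequent. There are at most $\eta m+J$ of them: if $k$ is the last one, all those not exceeding $k-J$ lie in $W_{k-J}$. Summed over the levels, such indices contribute at most $CQ\eta m$.

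For the remaining indices, first observe that an active index $j$ of level $R$ satisfies $|a_j-z|\le R$ and $\eta R/(e\chi)<r_j\le R$. There is thus an integer $l$, with $1\le l\le CQ\log m$, such that $R<e^lr_j\le eR$. Comparing densities gives $\rho_{a_j,e^lr_j}\ge\rho_{z,R}/100$. By (1.3), if $R$ is frequent for $k$, then

$$\frac1m\sum_{j\in W_{k-J}}\pi_j\ge p\,\rho_{z,R},\qquad p=c\,\eta\,m^{-1/4}(Q\log m)^{-4}. \tag{2.7}$$

Condition on $\mathcal F_{k-J}$, and suppose that $R$ is frequent for $k$. Each window $W_i$ with $k-J\le i<k$ has at most $J$ elements outside $W_{k-J}$. We can therefore couple the corresponding $\nu(i)$ with independent uniform elements of $W_{k-J}$, so that all agree except with probability at most $J^2/m$. When they agree, $g_k$ is a multiple of

$$\prod_{i=1}^J(A-w_i)\,g_{k-J},$$

where the $w_i$ are independent and have the law on the left of (2.7).

Each $w_i$ can be drawn from $\rho_{z,R}$ with probability $p$, and from another absolutely continuous law otherwise. Condition on these alternatives and on the values of the second kind. The factors commute, so Lemma 2.2 applies, with $\ell$ binomial with parameters $J$ and $p$. Now $\mathbb E(1+\ell)^{-1}\le(Jp)^{-1}$, and

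$$Jp\ge c\,m^{0.14}(Q\log m)^{-4}\ge c\,Q^{-4}m^{0.08}.$$

If $k$ has level $R$, then $\|(A-z)g_k\|\le R\|g_k\|$ and $p_k(z)\le e\min\{1,\Delta(g_k)/R\}$. Consequently

$$\mathbb E\big(p_k(z)\,\mathbf 1\{k\text{ has level }R\}\mid\mathcal F_{k-J}\big)\le CQ(Jp)^{-1/8}+J^2/m\le CQ^{3/2}\eta.$$

Summing over the levels and over the group completes the proof. ∎

In particular, take $\|\cdot\|_*=\|\cdot\|$, $z=0$, $t=1$, and $Q=2$. The average of $\mathbb Er_k$ over any $m^2$ consecutive indices $k\ge m$ is then at most $Cm^{-1/100}\|A\|$. Most residuals are thus approximate eigenvectors, uniformly over all matrices and dimensions.

The next lemma provides the second norm.

**LEMMA 2.4.** *For $0<\tau\le1$ there is an inner product norm satisfying (2.6), with $\log\chi\le Cd^2\log(2/\tau)$, that has the following property. The space $\mathbb C^n$ is the $*$-orthogonal sum of invariant subspaces $V_i$, and there are eigenvalues $\sigma_i$ such that*

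$$\|(A-\sigma_i)v\|_*\le\tau\|v\|_*\qquad(v\in V_i).$$

*Proof.* If $d<n$, choose an eigenvector matrix $X$ with condition number at most $e^d$. Take $\|v\|_*=\|X\|\|X^{-1}v\|$, and let the $V_i$ be the eigenspaces.

Otherwise put $h=\tau/(4n)$, and consider the closed disks of radius $h$ about the eigenvalues. Each component of their union has diameter at most $\tau/2$ and boundary length at most $2\pi nh$. On its boundary,

$$\|(z-A)^{-1}\|\le\frac{\|z-A\|^{n-1}}{|\det(z-A)|}\le(3/h)^n.$$

The corresponding spectral projector $P_i$ therefore has norm at most $(3/h)^n$. Let $V_i$ be its range, and let $\sigma_i$ be an eigenvalue in the component.

In an orthonormal Schur basis of $V_i$, define $\|v\|_i^2=\sum_jh^{-2(j-1)}|v_j|^2$. In the rescaled coordinates, the entries above the diagonal have modulus at most $h$. Hence $A-\sigma_i$ has norm at most $\tau/2+nh\le\tau$ on $V_i$. Finally, put $\|v\|_*^2=n\sum_i\|P_iv\|_i^2$. This norm satisfies (2.6) with $\chi=n(3/h^2)^n$. ∎

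For $0<\delta\le1/(2\kappa)$, let $K$ be the union of the closed disks of radius $\delta\|A\|$ about the eigenvalues. We recall some standard potential theory [17]. The equilibrium measure $\omega$ is a probability measure on $K$, and the Green function

$$G(w)=\int\log|w-z|\,d\omega(z)-\log\operatorname{cap}K$$

is continuous and nonnegative on $\mathbb C$ and vanishes on $K$. Set

$$\gamma=G(0),\qquad \Lambda=\log(2/\delta).$$

With our normalization, $K\subset\{\delta\le|z|\le2\}$ and $\operatorname{cap}K\ge\delta$, so $\gamma\le\Lambda$. The number $e^{-\gamma}$ is the optimal asymptotic factor of polynomial iterations on $K$; see [5], [15].

We use the Dirichlet form $\mathcal D(y,u)=\frac1{2\pi}\int_{\mathbb C}\nabla y\cdot\nabla u$, and write $\mathcal D(y)=\mathcal D(y,y)$. It is applied to functions that are continuous on the sphere and have square integrable gradient. Taking the positive part does not increase $\mathcal D(y)$.

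Let $\lambda_{\alpha,t}$ be the uniform probability measure on the circle $|w-\alpha|=t$. Its logarithmic potential is $\log\max\{|w-\alpha|,t\}$. The function

$$u(w)=\text{const}+G(w)-\log\max\{|w-\alpha|,t\}$$

belongs to the class just described and has Laplacian $2\pi(\omega-\lambda_{\alpha,t})$. Green's identity, extended from smooth $y$ by approximation, gives

$$\mathcal D(y,u)=\int y\,d\lambda_{\alpha,t}-\int y\,d\omega. \tag{2.8}$$

Taking $y=u$, we find for $t\le1$ that

$$\mathcal D(u)=2\int\log\max\{|z-\alpha|,t\}\,d\omega(z)-\log(t\operatorname{cap}K)\le\log\frac{(|\alpha|+2)^2}{t\delta}. \tag{2.9}$$

**LEMMA 2.5.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, $0<\delta\le1/(2\kappa)$, and*

$$m\ge(d\Lambda/\varepsilon)^{C_0}. \tag{2.10}$$

*Then, for $k_0\ge m$ and $N\ge m^2$,*

$$\mathbb E\Big[\Big(\log\frac{\|g_{k_0+N}\|}{\|g_{k_0}\|}+N\gamma\Big)^+\ \Big|\ \mathcal F_{k_0}\Big]\le\varepsilon N.$$

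*Proof.* We condition on $\mathcal F_{k_0}$ and shift the indices so that $k_0$ becomes $0$. Put

$$L=C_1(\Lambda/\varepsilon)^4,\qquad\tau=e^{-3L},$$

where $C_1$ is a large absolute constant, to be fixed at the end. Take the norm of Lemma 2.4, and choose $Q=Cd^2L$ so that $Q\ge\max\{2L,\log\chi\}$. Once $C_1$ is fixed, a sufficiently large $C_0$ ensures that $m\ge Q^{700}$.

Let $t$ be an auxiliary random radius, independent of the iteration, with $\log(1/t)$ uniform on $[L,2L]$. Expectations below include $t$. Define

$$f(w,z)=\log\max\{|w-z|,t\},$$

$$u_k(w)=\log\frac{\|(A-\alpha_k)g_k\|_*}{\|g_k\|_*}-\frac\tau t+G(w)-f(w,\alpha_k).$$

We accumulate these functions by Lindley's recursion [12], namely $y_0=0$ and $y_{k+1}=(y_k+u_k)^+$. Equivalently,

$$y_k=\max_{0\le j\le k}\ \sum_{i=j}^{k-1}u_i. \tag{2.11}$$

Near the origin, $y_k$ bounds the amount by which the iteration falls behind the rate $e^{-\gamma}$. We shall show that $y_k$ is small where the steps are taken, and deduce from (2.8) that it is small near the origin.

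Put $U_k=2\log((3+|\alpha_k|)/t)$. We have $t\le\delta$, $\|A\|_*\le2$, and $G(w)\le\log((|w|+2)/t)$. These bounds, (2.9), and (2.2) give

$$\sup u_k\le U_k,\qquad\mathcal D(u_k)\le U_k,\qquad\mathbb EU_k\le CL. \tag{2.12}$$

*Step 1: the values of $y_k$ at the eigenvalues.* Let $\mu_k(i)$ be the fraction of $\|g_k\|_*^2$ carried by $V_i$. On $V_i$, the norm of $A-\alpha_k$ is at most

$$|\sigma_i-\alpha_k|+\tau\le\exp\big(f(\sigma_i,\alpha_k)+\tau/t\big).$$

Since $G(\sigma_i)=0$, it follows that $\mu_{k+1}(i)\le\mu_k(i)e^{-2u_k(\sigma_i)}$. By (2.11), $\mu_k(i)e^{2y_k(\sigma_i)}\le\sum_{j=0}^k\mu_j(i)$. Summing over $i$ and using Jensen's inequality, we obtain

$$\sum_i\mu_k(i)\,y_k(\sigma_i)\le\tfrac12\log(k+1). \tag{2.13}$$

*Step 2: comparison of the quotients with the eigenvalues.* Define

$$\Phi_k(z)=\sum_i\mu_k(i)\int|f(\sigma_i,z)-f(\alpha,z)|\,d\pi_k(\alpha).$$

We claim that

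$$\Phi_k(z)\le CL\big(p_k(z)+m^{-1/4}+e^{-L}\big)^{1/2}. \tag{2.14}$$

To prove this, fix $g_k$ and $t$. Draw $i$ from $\mu_k$, and independently put $\alpha=a_k+r_k\xi$. Let

$$Z=|\sigma_i-a_k|+r_k(1+|\xi|).$$

Both $e^{f(\sigma_i,z)}$ and $e^{f(\alpha,z)}$ lie within $Z$ of $D_k(z)$. The integrand is therefore at most $4Z/D_k(z)$ when $Z\le D_k(z)/2$. It is always at most $2L+\log(3+|\xi|)$, whose mean square is at most $CL^2$. By the Cauchy–Schwarz inequality, $\Phi_k(z)$ is at most $CL$ times the square root of the mean of $\min\{1,Z/D_k(z)\}$.

Lemma 2.4 gives

$$\Big(\sum_i\mu_k(i)|\sigma_i-a_k|^2\Big)^{1/2}\le\frac{\|(A-a_k)g_k\|_*}{\|g_k\|_*}+\tau.$$

Also $\mathbb E|\zeta|=\pi/2$. Given $Y=0$, the mean of $Z$ is thus at most $3\Delta(g_k)+\tau$. Since $\mathbb P(Y\ge1)\le m^{-1/4}$ and $\tau/t\le e^{-L}$, the claim follows.

Now apply Lemma 2.3 for each value of $t$, and note that $Q^3m^{-1/100}\le L^{-4}$. By (2.14) and concavity of the square root,

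$$\sum_{0\le k<N}\mathbb E\Phi_k(z)\le\frac{CN}L,\qquad\sum_{j<k<N}\mathbb E\Phi_k(\alpha_j)\le\frac{CN}L. \tag{2.15}$$

The first bound holds for each fixed $z$. The second holds for each fixed $j$ with $0\le j<N$, because $\alpha_j$ is $\mathcal F_{j+1}$-measurable.

*Step 3: the values of $y_k$ near the steps.* Write $\bar y_k(\alpha)=\int y_k\,d\lambda_{\alpha,t}$. By (2.11),

$$y_k(w)\le y_k(\sigma_i)+kG(w)+\sum_{0\le j<k}\big(f(\sigma_i,\alpha_j)-f(w,\alpha_j)\big)^+. \tag{2.16}$$

We average this inequality over $|w-\alpha|=t$. Since $G$ vanishes on the circle of radius $t$ about $\sigma_i$,

$$\int G\,d\lambda_{\alpha,t}=\int\big(f(\alpha,z)-f(\sigma_i,z)\big)\,d\omega(z).$$

Furthermore, for $|w-\alpha|=t$,

$$\big(f(\alpha,z)-f(w,z)\big)^+\le\frac{2t}{|\alpha-z|}\,\mathbf 1\{t<|\alpha-z|\}.$$

For any $\alpha$ and $z$, the average of the right side over $t$ is at most $2/L$. Integrating (2.16) also against $\mu_k$ and $\pi_k$, and using (2.13), we get

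$$\mathbb E\int\bar y_k\,d\pi_k\le\tfrac12\log(k+1)+k\,\mathbb E\int\Phi_k\,d\omega+\sum_{0\le j<k}\mathbb E\Phi_k(\alpha_j)+\frac{2k}L.$$

By (2.15), the sum of these quantities over $0\le k<N$ is at most $CN^2/L$.

It remains to account for the retards. Put $y_j=0$ for $j<0$. For $j\in W_k$, (2.12) gives $y_k\le y_j+\sum_{\max(j,0)\le i<k}U_i$ everywhere. Hence

$$\mathbb E\bar y_k(\alpha_k)\le\frac1m\sum_{j\in W_k}\mathbb E\int\bar y_j\,d\pi_j+CmL.$$

Each $j$ belongs to at most $m$ windows, and $N\ge mL^2$. Therefore

$$\sum_{0\le k<N}\mathbb E\bar y_k(\alpha_k)\le CN^2/L. \tag{2.17}$$

*Step 4: the Dirichlet integral.* By (2.8) and (2.12),

$$\mathcal D(y_{k+1})\le\mathcal D(y_k+u_k)\le\mathcal D(y_k)+2\bar y_k(\alpha_k)-2\int y_k\,d\omega+U_k.$$

Summing and using (2.17), we find for every $k\le N$ that

$$\mathbb E\mathcal D(y_k)+2\sum_{0\le j<k}\mathbb E\int y_j\,d\omega\le CN^2/L.$$

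All the terms are nonnegative. We can therefore fix an index $k$, with $N-\lceil N/\sqrt L\rceil\le k<N$, such that

$$\mathbb E\int y_k\,d\omega\le\frac{CN}{\sqrt L},\qquad\mathbb E\,\mathcal D(y_k)^{1/2}\le\frac{CN}{\sqrt L}.$$

Put $\varrho=\delta/L$. For large $C_1$ we have $\varrho\ge t$. Apply (2.8), (2.9), and the Cauchy–Schwarz inequality with the circle $|w|=\varrho$. The result is

$$\mathbb E\int y_k\,d\lambda_{0,\varrho}\le\frac{CN}{\sqrt L}\,(\Lambda+\log L)^{1/2}. \tag{2.18}$$

*Step 5: the residual.* On this circle, $G$ has mean $\gamma$, and $f(w,\alpha_j)\le\log|\alpha_j|+\varrho/|\alpha_j|$. Since $y_k\ge\sum_{0\le j<k}u_j$,

$$\int y_k\,d\lambda_{0,\varrho}\ge\log\frac{\|g_k\|_*}{\|g_0\|_*}+k\gamma-ke^{-L}-\sum_{0\le j<k}\frac\varrho{|\alpha_j|}.$$

We return to the Euclidean norm and estimate the last $N-k$ steps directly:

$$\log\frac{\|g_N\|}{\|g_0\|}+N\gamma\le\int y_k\,d\lambda_{0,\varrho}+\log\chi+Ne^{-L}+\sum_{0\le j<k}\frac\varrho{|\alpha_j|}+\sum_{j=k}^{N-1}\Big(\gamma+\log\big(1+|\alpha_j|^{-1}\big)\Big).$$

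Every term on the right is nonnegative. By (2.2), we have $\mathbb E(\varrho/|\alpha_j|)\le1/L$ and

$$\mathbb E\log(1+|\alpha_j|^{-1})\le\log(1+2\kappa)\le\Lambda. \tag{2.19}$$

Also $\log\chi\le Q\le N/L$. Together with (2.18), these estimates bound the expectation of the right side by $CN(\Lambda+\log L)/\sqrt L$, with $C$ independent of $C_1$. This is at most $\varepsilon N$ when $C_1$ is large enough. ∎

We can now state the main result. For $0<\theta<1$, let $T_\theta$ be the first $k$ such that $\|g_k\|\le\theta\|g_0\|$.

**THEOREM 2.1.** *Let $A$ be nonsingular, $0<\varepsilon\le1/2$, and $0<\delta\le1/(2\kappa)$. Let $\gamma$ be the value at the origin of the Green function of the closed $\delta\|A\|$-neighborhood of the spectrum. Suppose that $m\ge(d\log(2/\delta)/\varepsilon)^{C_0}$. Then, for every $x_0$, the method (1.1)–(1.3) satisfies*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le e^{-\gamma+\varepsilon}\quad\text{almost surely}. \tag{2.20}$$

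*If $\gamma\ge2\varepsilon$, then also*

$$\mathbb ET_\theta\le4m^2+\frac{\log(1/\theta)}{\gamma-\varepsilon}. \tag{2.21}$$

*Proof.* Use the blocks $[k_i,k_{i+1})$, where $k_i=m+im^2$, and denote their lengths by $N_i$. Define

$$X_i=\max\Big\{\log\frac{\|g_{k_{i+1}}\|}{\|g_{k_i}\|},\,-N_i\gamma\Big\},\qquad Z_i=\sum_{k_i\le j<k_{i+1}}\log(1+|\alpha_j|^{-1}).$$

Lemma 2.5 gives $\mathbb E(X_i\mid\mathcal F_{k_i})\le-N_i(\gamma-\varepsilon)$. Since $\log^2(1+x)\le x$ for $x\ge0$, (2.2) gives $\mathbb EZ_i^2\le2\kappa N_i^2$. Moreover $|X_i|\le N_i\gamma+Z_i$, and

$$\sum_i(N_i/k_i)^2<\infty. \tag{2.22}$$

The strong law for square integrable martingale differences now gives (2.20) along the indices $k_i$. Within a block, $\log\|g_k\|$ increases by at most $Z_i$. By (2.22), $Z_i/k_i\to0$ almost surely and $k_{i+1}/k_i\to1$. This proves (2.20).

For (2.21), put

$$S_i=\log^+(\|g_m\|/\|g_0\|)+\sum_{l<i}X_l,$$

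and let $I$ be the first $i$ with $S_i\le\log\theta$. Then $T_\theta\le m+m^2I$. The sequence $S_i+im^2(\gamma-\varepsilon)$ is a supermartingale, and $S_{\min(i,I)}\ge\log\theta-m^2\gamma$. By (2.19), $\mathbb ES_0\le m\Lambda$. Optional stopping and monotone convergence yield

$$m^2(\gamma-\varepsilon)\,\mathbb EI\le m\Lambda+m^2\gamma+\log(1/\theta).$$

Since $\gamma-\varepsilon\ge\max\{\varepsilon,\gamma/2\}$ and $m\ge\Lambda/\varepsilon$, (2.21) follows. ∎

## 3. Fixed and increasing choices of $m$.

We keep the normalization $\|A\|=1$. The Bernstein–Walsh inequality [17] states that $|q(w)|\le e^{sG(w)}\max_K|q|$ for every polynomial of degree at most $s$. In particular,

$$e^{-\gamma}\le\max_K|q|^{1/s}\qquad\text{if }q(0)=1. \tag{3.1}$$

Thus no residual polynomial improves on the factor $e^{-\gamma}$ uniformly on $K$. The same inequality lets us compare the method with any given polynomial.

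**THEOREM 3.1.** *Let $A$ be nonsingular, $s\ge1$, and $0<\varepsilon\le1/2$. If $m\ge(ds\log(4\kappa)/\varepsilon)^C$, then for every $x_0$,*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\beta_s+\varepsilon\quad\text{almost surely}.$$

*If in addition $\beta_s+\varepsilon<1$, then $\mathbb ET_\theta\le4m^2+\log\theta/\log(\beta_s+\varepsilon)$.*

*Proof.* Let $q$ attain the minimum in (1.4). We may assume that its zeros have modulus at least $1/\kappa$. Indeed, if $|w|<1/\kappa\le|\sigma|$, then

$$|1-\kappa^2\bar w\sigma|\le\kappa|\sigma-w|\le|1-\sigma/w|.$$

A zero $w$ of smaller modulus can therefore be replaced by $1/(\kappa^2\bar w)$.

It follows that $|q'|\le s(3\kappa)^s$ on the disk $|z|\le2$. Choose $\delta=(\varepsilon/(24\kappa))^s$. Then

$$\max_K|q|\le\beta_s^s+s(\varepsilon/8)^s\le(\beta_s+\varepsilon/4)^s.$$

Since $\beta_s\le1$, (3.1) gives $e^{-\gamma+\varepsilon/2}\le\beta_s+\varepsilon$. In particular, $\gamma>\varepsilon/2$ when $\beta_s+\varepsilon<1$. Now apply Theorem 2.1 with $\varepsilon/4$ in place of $\varepsilon$, noting that $\log(2/\delta)\le Cs\log(4\kappa)/\varepsilon$. ∎

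Comparison with the ideal iteration of [7] gives a bound that needs no information on the eigenvalues or eigenvectors.

**THEOREM 3.2.** *Let $A$ be nonsingular and $m\ge(n\log(4\kappa))^C$. For every $x_0$, we have $\limsup\|g_k\|^{1/k}\le1/e$ almost surely, and $\mathbb ET_\theta\le4m^2+\log(1/\theta)$.*

*Proof.* Let $q(z)=\prod_{i=1}^n(1-z/\sigma_i)$, where the eigenvalues are repeated according to algebraic multiplicity. At each point of $K$, every factor has modulus at most $3\kappa$, and one has modulus at most $\kappa\delta$. By (3.1),

$$\gamma\ge\frac1n\log\frac1\delta-\log(3\kappa). \tag{3.2}$$

For $\delta=(30\kappa)^{-n}$ we obtain $\gamma\ge\log10>2$. Apply Theorem 2.1 with $\varepsilon=1/2$, and use $d\le n$. ∎

Letting the window grow removes the only parameter of the method.

**THEOREM 3.3.** *At step $k$, use $m_k=\lceil(k+1)^{1/4}\rceil$ in place of $m$ in (1.2) and (1.3). For every nonsingular $A$ and every $x_0$, almost surely the method either terminates at the solution or satisfies*

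$$\lim_{k\to\infty}\|x_k-A^{-1}b\|^{1/k}=0.$$

*Proof.* Fix $0<\delta\le1/(2\kappa)$ and take $\varepsilon=1/2$. The value $m_k=m$ is used for $m^4-(m-1)^4\ge m^2$ consecutive steps. Divide these steps into blocks with lengths between $m^2$ and $2m^2$.

Lemmas 2.3 and 2.5 are conditional on the past, and their proofs use the value of $m$ only during the steps under consideration. Hence Lemma 2.5 applies to all but finitely many blocks. Each $m$ accounts for $O(m)$ blocks, each with $N_i/k_i=O(m^{-2})$, so (2.22) holds. The proof of (2.20) therefore gives $\limsup\|g_k\|^{1/k}\le e^{-\gamma+1/2}$ almost surely.

Let $\delta\to0$ along a sequence. By (3.2), $\gamma\to\infty$. The conclusion follows from $\|x_k-A^{-1}b\|\le\|A^{-1}\|\|g_k\|$. ∎

## 4. Preconditioned version.

The preconditioner in [7] must be SPD. Here any nonsingular matrix $P$ may be used.

**ALGORITHM 4.1.** Given $x_0$ and $m$, solve $Ph_0=Ax_0-b$. For $k=0,1,\dots$, while $h_k\ne0$:

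1. Solve $Pv_k=Ah_k$.
2. Compute $a_k=h_k^*v_k/h_k^*h_k$ and $r_k=(v_k^*v_k/h_k^*h_k-|a_k|^2)^{1/2}$.
3. Draw $\alpha_k$ according to (1.2) and (1.3).
4. Set $x_{k+1}=x_k-h_k/\alpha_k$ and $h_{k+1}=h_k-v_k/\alpha_k$.

This is the method applied to $P^{-1}Ax=P^{-1}b$. All the theorems hold with $P^{-1}A$ and $h_k$ in place of $A$ and $g_k$.

For example, consider a family of discretizations in which the matrices $P^{-1}A$ have uniformly bounded condition numbers and eigenvector condition numbers. Suppose that their spectra lie in one compact set $S$, and that the origin belongs to the unbounded component of $\mathbb C\setminus S$. By Runge's theorem there is a polynomial $q$ with $q(0)=1$ and $\max_S|q|<1$. Theorem 3.1 then provides a single $m$, and a bound on the expected number of iterations, that are independent of the mesh. The convex hull of $S$ may contain the origin, as it does for Hermitian indefinite problems.

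## 5. Concluding remarks.

With the perturbation (1.2), retarded Rayleigh quotients solve every nonsingular system, provided that the window is long enough or grows. The analysis also gives a precise form to the comparison with the ideal iteration proposed in [7]. Random retards make the current residual an approximate eigenvector most of the time. Its quotient then locates a part of the spectrum on which the residual is still large, and the later use of that quotient reduces the residual there.

The exponent $C_0$ supplied by the proof is in the thousands. The theorems therefore do not justify the small windows used in practice, and we make no claim of practical superiority over GMRES. The iteration is nonmonotone, it needs complex arithmetic even for real data, and we have not analyzed rounding errors.

Two questions remain open here. One is the true order of the window needed in Theorem 3.1. The other is whether the perturbation in (1.2) can be omitted for almost every complex initial point.
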